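# A Realization Theorem for State-Dependent Interactions and Tight Lower Bounds for Span Methods in Distributed Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies how fast a sum of strongly convex functions can be minimized when agents interact only through the state-dependent weighted operator $T(x)=W(x)x$ of Alaviani and Elia. The graph never switches. The weights are continuous and symmetric, each depends on the states of its two agents, and the weight matrix has spectral gap at least $1-\sigma$ at every state. It is shown that such networks can reproduce any continuous map that preserves the projection onto a subspace and shrinks the distance to it by a factor $\tau<\sigma$. The reproduction is exact outside an arbitrarily thin neighborhood of the subspace. Three tight worst-case bounds follow for span methods, whose coefficients are arbitrary but common to all agents, when the dimension and the number of agents are unrestricted. For averaging, the optimal relative error after $N$ rounds is exactly $\sigma^N$. If no gap is prescribed, the optimal relative fixed point residual is exactly $2/\sqrt{N+1}$. For smooth costs with condition number $\kappa\ge4$ and small $\varepsilon$, accuracy $\varepsilon$ takes $\Theta(\sqrt\kappa(1-\sigma)^{-1}\log(1/\varepsilon))$ rounds.**

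***Index Terms*—Distributed optimization, state-dependent networks, lower bounds, quasi-nonexpansive operators.**

## I. Introduction

The strength of a link often depends on the states of the agents that it joins. This happens in flocking [2], in communication between mobile agents [3], and in consensus schemes whose weights depend on the received data [4]. Alaviani and Elia [1] modeled such links by general continuous weights $\mathcal W_{ij}(x_i,x_j)$, which the agents cannot choose. They posed distributed optimization over the fixed points of $T(x)=W(x)x$, proposed a gradient-based algorithm, and left convergence rates open. Their analysis uses the fact that $T$ never increases the distance to a consensus point. Alaviani and Kelkar [5] later identified this property as quasi-nonexpansiveness.

The operator appears to have much more structure. On an undirected graph, $W(x)$ is symmetric at every state, and for constant weights symmetry permits Chebyshev acceleration. With spectral gap $1-\sigma$ and cost condition number $\kappa$, the optimal number of communication rounds for constant weights is of order $\sqrt{\kappa/(1-\sigma)}\log(1/\varepsilon)$ [6], [7]. One may therefore hope to accelerate the scheme of [1], at least when the graph does not switch.

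For switching graphs the optimal order is $\sqrt\kappa(1-\sigma)^{-1}\log(1/\varepsilon)$ [8], [9], even if only two edges change per round [10]. Acceleration can be recovered when the weight matrix varies slowly enough [11]. The lower bounds in [8], [10] remove links according to an external schedule, which a non-switching network does not have. The rate $\sigma$ is known to be unimprovable for a class of fixed-coefficient algorithms over time-varying graphs [12], and smooth memoryless averaging is known to be slow on a fixed line [13].

Outside networks, polynomial iterations cannot be accelerated when the spectrum fills a disk [16]. Related lower bounds hold under a restricted secant inequality [14] and under relative gradient errors [15]. The hard oracles in these works are not required to come from symmetric pairwise weights.

**Contribution:** We prove a converse to the basic estimate of [1]. Every continuous strict contraction toward a subspace, in the sense of Theorem 1, is realized by a non-switching undirected network outside a thin neighborhood of that subspace. A cost function can be transferred along with it. We use this to determine the worst-case performance of span methods, a class that contains the algorithm of [1] and its momentum and adaptive variants (Theorems 2–4).

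| Quantity | Constant symmetric weights (attainable) | State-dependent weights (optimal) |
|---|---|---|
| Rounds for averaging | $O((1-\sigma)^{-1/2}\log\frac1\varepsilon)$ | $\lceil\log\varepsilon/\log\sigma\rceil$ |
| Residual, no gap prescribed | $2/(N+1)$ | $2/\sqrt{N+1}$ |
| Rounds for general costs | $O(\sqrt{\kappa/(1-\sigma)}\log\frac1\varepsilon)$ | $\Theta(\frac{\sqrt\kappa}{1-\sigma}\log\frac1\varepsilon)$ |

The bounds in [8], [10] allow different agents to use different coefficients, and ours do not. In exchange, our networks never switch and never lose a link. To the best of our knowledge, the realization theorem and these lower bounds for the model of [1] are new.

Several ingredients are borrowed. The minimum rule in (9) comes from [18], the chain function (11) is adapted from [17], and Lemma 3 is a dual form of the disk bound in [16]. The upper bound in Theorem 4 uses the recursion of [19] and an idea from the analysis in [9].

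Sections II and III give the tools and the model. Section IV contains the results and the lower bound proofs, Section V gives an example, and Section VI concludes.

*Notations:* Norms are Euclidean for vectors and spectral for matrices. We write $J=\frac1m\mathbf 1_m\mathbf 1_m^T$. For $x=(x_1,\dots,x_m)\in\Re^{mn}$, we put $\bar x=(J\otimes I_n)x$ and $\Pi x=x-\bar x$. The orthogonal group is $\mathrm O(d)$, and $dB$ is its Haar probability measure.

## II. Preliminaries

A matrix is *stochastic* if it is nonnegative and its rows sum to one. A symmetric stochastic matrix has norm one.

If $f$ is $\rho$-strongly convex and $\nabla f$ is $K$-Lipschitz, then $D(u,y):=f(u)-f(y)-\langle\nabla f(y),u-y\rangle$ satisfies [17]
$$\tfrac\rho2\|u-y\|^2\le D(u,y)\le\tfrac K2\|u-y\|^2,\qquad \|\nabla f(u)-\nabla f(y)\|^2\le2KD(u,y).\tag{1}$$

*Lemma 1 [20]:* Let $X$ be a compact path-connected space with a Borel probability measure that is positive on nonempty open sets. For every continuous $\varphi:X\to\Re^k$, there are finitely many points of $X$ over which the arithmetic mean of $\varphi$ equals its integral.

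Apply Lemma 1 to the rotation group and all monomials of degree at most $k+1$. Then adjoin the products of the resulting matrices with one fixed reflection. This gives $A_1,\dots,A_m\in\mathrm O(d)$ such that
$$\frac1m\sum_{j=1}^m\varphi(A_j)=\int_{\mathrm O(d)}\varphi(B)\,dB\tag{2}$$
for every polynomial $\varphi$ of degree at most $k+1$ in the matrix entries. For $d=2$, the dihedral group of order $2(k+2)$ satisfies (2), because $k+2$ equally spaced angles integrate trigonometric polynomials of degree $k+1$ exactly.

## III. Problem Formulation

Agent $i\in\{1,\dots,m\}$ has a state $x_i\in\Re^n$ and a private cost $f_i$. The problem is
$$\min_x\ f(x):=\sum_{i=1}^mf_i(x_i)\quad\text{subject to}\quad x_1=\dots=x_m.\tag{3}$$

*Assumption 1:* For $i\ne j$, the weight $\mathcal W_{ij}:\Re^n\times\Re^n\to[0,1]$ is continuous and $\mathcal W_{ij}(x_i,x_j)=\mathcal W_{ji}(x_j,x_i)$. The self-weights $\mathcal W_{ii}(x):=1-\sum_{j\ne i}\mathcal W_{ij}(x_i,x_j)$ are nonnegative.

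*Assumption 2:* There is $\sigma\in(0,1)$ such that $\|\mathcal W(x)-J\|\le\sigma$ for all $x\in\Re^{mn}$.

*Assumption 3:* Each $f_i$ is $\rho$-strongly convex and has a $K$-Lipschitz gradient.

These imply Assumptions 1–4 of [1] with a single graph. Let $x^*$ be the solution of (3), let $\kappa=K/\rho$, and let $T(x)=(\mathcal W(x)\otimes I_n)x$. Assumptions 1 and 2 give
$$\overline{T(x)}=\bar x,\qquad\|\Pi T(x)\|\le\sigma\|\Pi x\|.\tag{4}$$
One *round* is one evaluation of $T$. Thus an agent receives the weighted average of its neighbors and cannot reweigh them.

*Definition 1:* A *span method with at most $N$ rounds* produces points $x_0,x_1,\dots\in\Re^{mn}$ such that, for some index set $\mathcal I$ with $|\mathcal I|\le N$,
$$x_{t+1}\in x_0+\operatorname{span}\big(\{\nabla f(x_u):u\le t\}\cup\{x_u-T(x_u):u\le t,\ u\in\mathcal I\}\big).\tag{5}$$

Gradient evaluations are free. The coefficients may be random and may depend on the entire instance. The algorithm of [1],
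$$x_{t+1}=x_t-\alpha_t\beta\nabla f(x_t)-(1-\alpha_t)\eta\,(x_t-T(x_t)),$$
is a span method. So are Chebyshev, heavy-ball, Halpern, and Anderson iterations.

The *averaging problem* is the case $f_i(s)=\frac12\|s-\xi_i\|^2$ with $x_0=(\xi_1,\dots,\xi_m)$, so that $x^*=\bar x_0$. These are the costs of the warehouse example in [1].

*Remark 1:* We do not use Theorem 1 of [1], which needs a further hypothesis when the graph switches. To see this, take $f_{1,2}(s)=\frac12(s\mp1)^2$, $\beta=1$, $\alpha_t=1/(t+1)$, and activate the link only at times $2^k$. Between activations, the distance from the first agent to $1$ is multiplied by a factor tending to $1/2$. That agent therefore cannot converge to the optimum $0$.

## IV. Main Results

**Novelty:** No symmetric matrix turns every vector through a right angle, but for each vector some reflection does so. A state-dependent network can select this reflection, since its matrix depends on the vector it multiplies. The difficulty is to do this with nonnegative weights that each see only two agents, while keeping Assumptions 1 and 2 at every state. We index the agents by orthogonal matrices and let each hold a rotated copy of one hidden vector.

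*Theorem 1:* Let $0<\tau<\sigma<1$, $r>0$, and $n=p+d$ with $p\ge0$, $d\ge1$. Let $F:\Re^p\times\Re^d\to\Re^d$ be continuous with $\|F(s,c)\|\le\tau\|c\|$. There are $A_1,\dots,A_m\in\mathrm O(d)$, depending only on $d$ and $\tau/\sigma$, for which the linear map
$$E(s,c):=\big((s,A_1c),\dots,(s,A_mc)\big)$$
has the following properties.

(i) There is a network satisfying Assumptions 1 and 2, with all weights at least $(1-\sigma)/m$, such that
$$T(E(s,c))=E(s,F(s,c))\quad\text{whenever }\|c\|\ge r\text{ or }c=0.\tag{6}$$

(ii) Let $g:\Re^n\to\Re$ be $\rho$-strongly convex with a $K$-Lipschitz gradient, and put $f_i(s,c)=g(s,A_i^Tc)$. Then Assumption 3 holds, $\nabla f(Ez)=E\nabla g(z)$, and $x^*=E(s^*,0)$, where $s^*$ minimizes $g(\cdot,0)$.

Note that $\|Ez\|=\sqrt m\|z\|$. By (4), every network operator itself has the form $(s,c)\mapsto(s,F(s,c))$ with $\|F(s,c)\|\le\sigma\|c\|$, where $s$ and $c$ are the consensus and disagreement components. Theorem 1 is thus a converse to (4).

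*Theorem 2:* Let $0<\tau<\sigma<1$ and $N\ge1$.

(i) There is an averaging problem satisfying Assumptions 1 and 2, with $x_0\ne x^*$, on which every span method with at most $N$ rounds has, for all $t$,
$$\|x_t-x^*\|\ge\tau^N\|x_0-x^*\|.$$

(ii) On every averaging problem satisfying these assumptions, $x_{t+1}=T(x_t)$ gives $\|x_N-x^*\|\le\sigma^N\|x_0-x^*\|$.

*Theorem 3:* Let $N\ge1$ and $0<\epsilon\le1/2$.

(i) There is an averaging problem satisfying Assumptions 1 and 2 for some $\sigma<1$, with $x_0\neq x^*$, on which every span method with at most $N$ rounds has, for all $t$,
$$\|x_t-T(x_t)\|\ge\frac{(2-\epsilon)(1-\epsilon)}{\sqrt{N+1}}\|x_0-x^*\|.$$

(ii) On every averaging problem satisfying these assumptions, $x_{t+1}=\frac12(x_t+T(x_t))$ gives
$$\min_{t\le N}\|x_t-T(x_t)\|\le\frac2{\sqrt{N+1}}\|x_0-x^*\|.$$

*Theorem 4:* Let $\sigma\in(0,1)$, $\kappa\ge4$, and $N\ge1$. Write $\Delta=\|x_0-x^*\|+\|\nabla f(x_0)\|/K$.

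(i) There is an instance satisfying Assumptions 1–3, with $\Delta>0$, on which every span method with at most $N$ rounds has, for all $t$,
$$\|x_t-x^*\|\ge\frac{\Delta}{17}\exp\Big(-\frac{12(1-\sigma)N}{\sqrt\kappa}\Big).$$

(ii) There is a span method with at most $N$ rounds which, on every instance satisfying Assumptions 1–3, returns a point $x$ with
$$\|x-x^*\|\le12\sqrt\kappa\,\Delta\exp\Big(-\frac{(1-\sigma)N}{15\sqrt\kappa}\Big).$$

*Remark 2:* Letting $\tau\uparrow\sigma$ and $\epsilon\downarrow0$ shows that the upper bounds in Theorems 2 and 3 are exact, including their constants. For nonexpansive operators, Halpern's iteration has relative residual at most $2/(N+1)$ [21]. The loss of nonexpansiveness pointed out in [1] therefore costs a quadratic factor in rounds. By Theorem 4, reaching error $\varepsilon\Delta$ takes $\Theta(\sqrt\kappa(1-\sigma)^{-1}\log(1/\varepsilon))$ rounds in the worst case for $\varepsilon\le1/(100\kappa)$.

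*Remark 3:* The radius $r$ cannot be removed from Theorem 1. Continuous weights make $T$ differentiable at each consensus point, with a symmetric derivative. Accordingly, our hard networks depend on $N$.

The main step toward Theorem 1 is the following lemma.

*Lemma 2:* Let $d\ge1$ and $\gamma_0\in(0,1)$. There are $\gamma\in(\gamma_0,1]$, matrices $A_1,\dots,A_m\in\mathrm O(d)$ with $\sum_jA_j=0$, and a continuous map $P$ from the symmetric $d\times d$ matrices of norm at most one to the symmetric stochastic $m\times m$ matrices, such that
$$\sum_jP_{ij}(S)A_j=\gamma A_iS,\qquad i=1,\dots,m.\tag{7}$$
For $d=2$, one can take $m=O(1/(1-\gamma_0))$.

*Proof:* Let $\Phi(B)=(d+\operatorname{tr}B)^k/Z$, where $Z$ makes $\int\Phi\,dB=1$. This kernel of de la Vallée Poussin type is nonnegative on $\mathrm O(d)$ and invariant under conjugation. Hence $\int\Phi(B)B\,dB$ commutes with every orthogonal matrix, and so it equals $\gamma I$ with
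$$\gamma=\frac1d\int\Phi(B)\operatorname{tr}B\,dB.$$
For $0<\epsilon<1$, the integral of $\Phi$ over $\{\operatorname{tr}B\le d-2\epsilon\}$ is at most $\big(\frac{2d-2\epsilon}{2d-\epsilon}\big)^k$ divided by the positive measure of $\{\operatorname{tr}B>d-\epsilon\}$. Thus $\gamma\to1$ as $k\to\infty$. Fix $k$ with $\gamma>\gamma_0$, and take the $A_j$ from (2). Then $\sum_jA_j=m\int B\,dB=0$.

First let $S$ be symmetric and orthogonal, and set
$$P^0_{ij}(S)=\tfrac1m\Phi(A_i^TA_jS).$$
This matrix is symmetric, since $\operatorname{tr}(A_j^TA_iS)=\operatorname{tr}(SA_i^TA_j)=\operatorname{tr}(A_i^TA_jS)$. By (2) and the substitution $A=A_iBS$,
$$\sum_jP^0_{ij}(S)=\int\Phi(A_i^TAS)\,dA=1,$$
$$\sum_jP^0_{ij}(S)A_j=\int\Phi(A_i^TAS)A\,dA=A_i\Big(\int\Phi(B)B\,dB\Big)S=\gamma A_iS.$$

Now let $S$ be symmetric with $\|S\|\le1$. The matrix $\operatorname{sgn}(S-uI)$ is symmetric and orthogonal unless $u$ is an eigenvalue of $S$. Diagonalizing $S$ shows that $S=\frac12\int_{-1}^1\operatorname{sgn}(S-uI)\,du$. Therefore
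$$P(S):=\frac12\int_{-1}^1P^0\big(\operatorname{sgn}(S-uI)\big)\,du$$
is symmetric, stochastic, and satisfies (7). The integrand is bounded, and it is continuous at $S$ for every $u$ outside the spectrum of $S$. Hence $P$ is continuous by dominated convergence.

For $d=2$, we have $m=2(k+2)$. Integrating over rotations and reflections separately gives $\gamma=\binom{2k}{k-1}/\big(\binom{2k}k+2^k\big)=1-O(1/k)$. ∎

*Proof of Theorem 1:* Apply Lemma 2 with $\gamma_0=\tau/\sigma$, and put $U_i=\operatorname{diag}(I_p,A_i)$. There are three steps.

*Step 1: A symmetric matrix that reproduces $F$ at one point.*

For $z=(s,c)$, let $y=F(z)/(\sigma\gamma)$, so that $\|y\|\le\|c\|$. Define
$$S(z)=\frac{cy^T+yc^T-\langle c,y\rangle I}{\max\{\|c\|^2,r^2\}}.\tag{8}$$
This matrix is symmetric and continuous in $z$. The eigenvalues of the numerator belong to $\{\pm\|c\|\|y\|,-\langle c,y\rangle\}$, so $\|S(z)\|\le1$. Direct multiplication gives $S(z)c=y$ when $\|c\|\ge r$ or $c=0$.

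*Step 2: Pairwise weights.*

For arbitrary states and $i\ne j$, define
$$V_{ij}(x_i,x_j)=\min\big\{P_{ij}(S(U_i^Tx_i)),\ P_{ij}(S(U_j^Tx_j))\big\}.\tag{9}$$
These weights are continuous and symmetric. The first entry of the minimum gives $\sum_{j\ne i}V_{ij}\le1$. Completing the diagonal therefore makes $V(x)$ symmetric and stochastic for every $x$. Put
$$\mathcal W(x)=\sigma V(x)+(1-\sigma)J.\tag{10}$$
Assumption 1 holds, and all weights are at least $(1-\sigma)/m$. Assumption 2 holds because $\mathcal W(x)-J=\sigma V(x)(I-J)$.

*Step 3: The identities.*

If $x=Ez$, then $U_i^Tx_i=z$ for every $i$, so $V(x)=P(S(z))$. By (7) and $\sum_jA_j=0$, the $i$th component of $T(x)$ is $(s,\sigma\gamma A_iS(z)c)$. Step 1 now gives (6).

Since $f_i=g\circ U_i^T$, Assumption 3 holds and $\nabla f_i(U_iz)=U_i\nabla g(z)$. Finally,
$$\sum_i\nabla f_i(s^*,0)=\Big(m\nabla_sg(s^*,0),\ \sum_iA_i\nabla_cg(s^*,0)\Big)=0,$$
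which identifies $x^*$. ∎

Two more lemmas are needed for the lower bounds.

*Lemma 3:* Let $\tau\in(0,1)$ and let $l\ge0$ be an integer. There are a direct sum $Q$ of $l+1$ plane rotations and unit vectors $a,b$ such that $\langle b,(\tau Q)^ja\rangle=\tau^l$ for $0\le j\le l$.

*Proof:* The Poisson kernel $\frac1{2\pi}(1+2\sum_{j\ge1}\tau^j\cos j\phi)$ is a probability density on the circle. Hence $(\tau,\dots,\tau^l)$ lies in the convex hull of the compact curve $(\cos\phi,\dots,\cos l\phi)$. By Carathéodory's theorem, there are angles $\phi_0,\dots,\phi_l$ and probabilities $\mu_0,\dots,\mu_l$ with $\sum_k\mu_k\cos j\phi_k=\tau^j$ for $0\le j\le l$.

Let $Q$ rotate the $k$th plane by $\phi_k$, let $a$ have a component of length $\sqrt{\mu_k}$ in that plane, and put $b=Q^la$. Then $\langle b,(\tau Q)^ja\rangle=\tau^j\sum_k\mu_k\cos((l-j)\phi_k)=\tau^l$. ∎

*Lemma 4:* In the setting of Theorem 1, let $z_0\in\Re^n$ and let $\mathcal H_0\subseteq\dots\subseteq\mathcal H_N$ be subspaces. Suppose that every $z=(s,c)\in z_0+\mathcal H_j$ satisfies

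(a) $\|c\|\ge r$;

(b) $\nabla g(z)\in\mathcal H_j$;

(c) $(0,c-F(z))\in\mathcal H_{j+1}$, if $j<N$.

Then a span method with at most $N$ rounds, started at $Ez_0$, stays in $E(z_0+\mathcal H_N)$.

*Proof:* Let $j(t)=|\mathcal I\cap[0,t)|$, and suppose that $x_u\in E(z_0+\mathcal H_{j(u)})$ for all $u\le t$. By Theorem 1, $\nabla f(x_u)\in E\mathcal H_{j(u)}$, and $x_u-T(x_u)\in E\mathcal H_{j(u)+1}$ when $u\in\mathcal I$. All these vectors lie in $E\mathcal H_{j(t+1)}$, so (5) completes the induction. ∎

*Proof of Theorem 2:* Use Lemma 3 with $l=N$. Apply Theorem 1 with $p=0$, $F=\tau Q$, $r=\tau^N$, and $g(c)=\frac12\|c-a\|^2$. With $z_0=a$, this is the averaging problem with $\xi_i=A_ia$ and $x^*=0$. Let
$$\mathcal H_j=\operatorname{span}\{(I-F)F^ia:0\le i<j\}.$$
Conditions (b) and (c) of Lemma 4 are immediate. By Lemma 3, $b\perp\mathcal H_N$ and $\langle b,a\rangle=\tau^N$. Hence every $c\in a+\mathcal H_N$ has $\|c\|\ge\tau^N$. This gives condition (a) and proves (i). Part (ii) follows from (4). ∎

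*Proof of Theorem 3:* Let $p=0$, $d=N+1$, and $\psi(u)=\min\{1,|u-1|/\epsilon\}$. Put $h_1(c)=1$ and $h_k(c)=\max_{j\ge k-1}\psi(c_j)$ for $2\le k\le d$. Define the continuous map
$$F(c)_k=\big(1-(2-\epsilon)h_k(c)\big)c_k.$$

Given $c$, let $k$ be the largest index with $h_k(c)=1$. Then $|F(c)_j|=(1-\epsilon)|c_j|$ for $j\le k$, and $|F(c)_j|\le|c_j|$ for $j>k$. If $k<d$, then $|c_j-1|<\epsilon$ for all $j\ge k$, so $c_j^2\le9c_k^2$ for these $j$. Whether or not $k<d$, it follows that $\sum_{j\le k}c_j^2\ge\|c\|^2/(9d)$. Consequently
$$\|F(c)\|^2\le\Big(1-\frac\epsilon{9d}\Big)\|c\|^2.$$

Theorem 1 thus applies for some $\sigma<1$. Take $r=1$, $z_0=\mathbf 1_d$, and $g(c)=\frac12\|c-\mathbf 1_d\|^2$. Let $\mathcal H_j$ be the span of the first $j$ coordinate vectors. On $z_0+\mathcal H_j$ with $j\le N$, we have $c_d=1$ and $h_i(c)=0$ for $i\ge j+2$. Hence Lemma 4 applies.

At any $c\in z_0+\mathcal H_N$, the index $k$ above has $c_k>1-\epsilon$, including when $k=d$. Therefore $\|c-F(c)\|\ge(2-\epsilon)(1-\epsilon)$. Since $\|z_0\|=\sqrt{N+1}$ and $x^*=0$, part (i) follows.

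For (ii), the parallelogram law and $\|T(x)-x^*\|\le\|x-x^*\|$ give
$$\|x_{t+1}-x^*\|^2\le\|x_t-x^*\|^2-\tfrac14\|x_t-T(x_t)\|^2.$$
Summing over $0\le t\le N$ proves the claim. ∎

*Proof of Theorem 4:* Part (ii) is proved in Appendix A. The proof of (i) has three steps.

*Step 1: A block that delays information.*

Let $\tau=\sigma^2$ and $l=\lfloor\frac1{4(1-\sigma)}\rfloor$. Bernoulli's inequality gives $\nu:=\tau^l\in[\frac12,1]$. With $Q,a,b$ from Lemma 3, consider the map $(s,c)\mapsto(s,\tau Qc)$ on $\Re\times\Re^{2(l+1)}$ and the unit vectors
$$u=\frac{(\sqrt\nu,\,a)}{\sqrt{1+\nu}},\qquad v=\frac{(\sqrt\nu,\,-b)}{\sqrt{1+\nu}}.$$
By Lemma 3, $v$ is orthogonal to $u$ and to its first $l$ images under this map. Both vectors have first coordinate $\omega$, where $\omega^2=\nu/(1+\nu)\in[\frac13,\frac12]$.

*Step 2: The instance.*

Let $k_*=\lfloor N/(l+1)\rfloor+1$ and $M=2k_*$. Take the orthogonal sum of $M$ such blocks, with vectors $u_k,v_k$ in block $k$. Add a block $0$ that carries the map from the proof of Theorem 2 and has no $s$-coordinate. Denote its initial vector by $a'$ and its subspaces by $\mathcal H'_j$. The map on the whole space is $\hat F(s,c)=(s,Fc)$, where $s\in\Re^M$ and $\|Fc\|=\tau\|c\|$. Put $z_0=a'/8$ and $r=\tau^N/8$.

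Define $q\in(0,1)$ by $(1-q)^2/q=2/((\kappa-1)\omega^2)$. The right side is at most $8/\kappa\le2$. Hence
$$q>\tfrac14,\qquad\ln(1/q)\le q^{-1/2}-q^{1/2}\le\sqrt{8/\kappa}.$$
Let
$$g(z)=\frac\rho2\|z-z_0\|^2+\frac{K-\rho}4\Big[(\omega-\langle u_1,z\rangle)^2+\sum_{k=1}^{M-1}\langle v_k-u_{k+1},z\rangle^2+(1-q)\langle v_M,z\rangle^2\Big].\tag{11}$$
The vectors $u_k,v_k$ are orthonormal, so the Hessian of the bracket lies between $0$ and $4I$. Thus Theorem 1 applies to $F$ and $g$.

With the conventions $s_0=1$ and $s_{M+1}=qs_M$, the minimizer of $g(\cdot,0)$ solves
$$\rho s_k+\tfrac12(K-\rho)\omega^2(2s_k-s_{k-1}-s_{k+1})=0,\qquad1\le k\le M.$$
By the choice of $q$, the solution is $s_k^*=q^k$.

*Step 3: The reachable points.*

For $j=k(l+1)+i\le N$ with $0\le i\le l$, let
$$\mathcal H_j=\mathcal H'_j\oplus(\text{blocks }1,\dots,k)\oplus\operatorname{span}\{u_{k+1},\hat Fu_{k+1},\dots,\hat F^iu_{k+1}\}.$$
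Condition (a) of Lemma 4 follows from block $0$, as in Theorem 2. Condition (c) holds by construction. For (b), Step 1 shows that every $z\in z_0+\mathcal H_j$ is orthogonal to $v_{k+1}$ and to all later blocks. Hence $\nabla g(z)$ is a combination of $z-z_0$, $u_1$, and $v_1-u_2,\dots,v_k-u_{k+1}$, all of which lie in $\mathcal H_j$.

Every reachable point $Ez$ therefore has $s_k=0$ for $k>k_*$, and
$$\|z-(s^*,0)\|^2\ge\sum_{k=k_*+1}^{2k_*}q^{2k}\ge\tfrac12q^{2k_*}\|s^*\|^2.$$
Next, $\|\nabla g(z_0)\|\le K\omega/2$ and $\|s^*\|\ge q>\frac14$, so
$$\Delta/\sqrt m\le\|s^*\|+\tfrac18+\tfrac\omega2\le3\|s^*\|.$$
Finally, $k_*\le4(1-\sigma)N+1$ gives $q^{k_*}\ge\frac14\exp(-12(1-\sigma)N/\sqrt\kappa)$. Since $12\sqrt2<17$, part (i) follows. ∎

*Remark 4:* The three lower bounds also cover nonlinear local algorithms in which all agents run the same deterministic rule, provided the rule commutes with the isometries of $\Re^n$. Consider the affine subspace through an agent's initial state spanned by the gradients and residuals it has seen. Reflection in this subspace fixes the agent's history, so it fixes the next state, which must therefore lie in the subspace. On our instances, the history of agent $i$ is the image under $U_i$ of one common history. The agents consequently use the same coefficients, and (5) holds.

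If the network may be chosen after the method, more can be said. Call a span method *black-box* if it is deterministic and depends on the network only through $m$, $n$, $\sigma$, and the values of $T$ it has requested.

*Proposition 1:* For each black-box span method with at most $N$ rounds:

(i) the bound of Theorem 2(i) holds on an instance with $n=2$ and $m=O(N/(\sigma-\tau))$;

(ii) the bound of Theorem 4(i) holds on an instance with $x_0=0$.

The proof is in Appendix B. Part (i) shows that polynomially many robots in the plane suffice. In part (ii), the set in (5) is a linear span. The bound then also covers methods that apply $T$ to gradients or dual variables, such as gradient tracking.

## V. Numerical Example

*Example 1 (six robots):* The following instance can be computed in closed form. Let $A_1,\dots,A_6$ be the symmetries of an equilateral triangle centered at the origin. Lemma 2 with $k=1$ gives
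$$P_{ij}(S)=\tfrac1{12}\big(2+\operatorname{tr}(A_i^TA_jS)\big),\qquad\gamma=\tfrac14.$$
Identify the plane with $\mathbb C$. Use (8)–(10) with $y=\mathrm ic$, $r=0.2$, and $\sigma=40/41$. Then $T(Ec)=E(\frac{10}{41}\mathrm ic)$ for $|c|\ge0.2$.

The heavy-ball iteration tuned to $[-\sigma,\sigma]$ is
$$x_1=T(x_0),\qquad x_{t+1}=1.64\,T(x_t)-0.64\,x_{t-1}.$$
If the weights are frozen at any state, it converges to the average with asymptotic factor $0.8$.

On the actual network, start from $x_0=E(1)$. Then $x_t=E(\mathrm i^tu_t)$, where
$$u_0=1,\qquad u_1=\tfrac{10}{41},\qquad u_{t+1}=0.4u_t+0.64u_{t-1}.$$
By induction $u_t\ge10/41>r$, so the formula remains valid for all $t$. The dominant root is $0.2+\sqrt{0.68}\approx1.025$. The robots therefore spiral out to infinity, although the weight matrix is symmetric and satisfies Assumption 2 at every step.

## VI. Conclusion

Away from consensus, symmetric pairwise weights on a fixed graph can reproduce any continuous strict contraction of the form in Theorem 1. For span methods, the plain averaging steps underlying [1] are therefore exactly optimal in the worst case. State dependence alone forces the same order of communication as arbitrary switching.

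The lower bounds use the generality of the weights allowed in [1], and we give no bound on the number of agents outside the planar case. They are not claimed for agents that follow different rules or read their neighbors individually. Nor are they claimed for weights that depend only on distance. For such weights $x-T(x)$ is a gradient field, so Theorem 1 cannot hold and a different argument would be needed.

## Appendix A

We prove Theorem 4(ii). Let $\beta=1/(2K)$, $\theta=\sqrt{\rho\beta}<\frac12$, and $L=\lceil4/(1-\sigma)\rceil$. By (4), the $L$-fold composition $T^L$ preserves averages and multiplies the norm of the disagreement by at most $e^{-4}$. Starting from $x_{-1}=y_0=x_0$ and $w_0=x_0-\beta\nabla f(x_0)$, iterate
$$\begin{aligned}x_{k+1}&=T^L(w_k),\\ y_{k+1}&=x_{k+1}+\tfrac{1-\theta}{1+\theta}(x_{k+1}-x_k),\\ w_{k+1}&=x_{k+1}+y_{k+1}-y_k-\beta\big(\nabla f(y_{k+1})-\nabla f(y_k)\big).\end{aligned}$$
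With its intermediate points listed in order, this is a span method that uses $L$ rounds per iteration.

*Step 1: The averages.*

Put $g_k=\overline{\nabla f(y_k)}$, $D_k(u)=D(u,y_k)$, and $\zeta_k=\bar y_k+(\bar y_k-\bar x_k)/\theta$. Induction gives
$$\bar x_{k+1}=\bar y_k-\beta g_k,\qquad\zeta_{k+1}=(1-\theta)\zeta_k+\theta\bar y_k-\tfrac\theta\rho g_k.$$
Let $\delta_k=\bar y_k-(1-\theta)\bar x_k-\theta x^*$. Convexity of the squared norm yields
$$\tfrac\rho2\|\zeta_{k+1}-x^*\|^2\le(1-\theta)\tfrac\rho2\|\zeta_k-x^*\|^2+\theta\tfrac\rho2\|\bar y_k-x^*\|^2-\langle g_k,\delta_k\rangle+\tfrac\beta2\|g_k\|^2.$$
The definition of $D_k$ yields
$$f(\bar x_{k+1})-(1-\theta)f(\bar x_k)-\theta f(x^*)=\langle g_k,\delta_k\rangle-\beta\|g_k\|^2+D_k(\bar x_{k+1})-(1-\theta)D_k(\bar x_k)-\theta D_k(x^*).$$
By (1),
$$D_k(x^*)\ge\tfrac\rho2\|\bar y_k-x^*\|^2,\qquad2D_k(\bar x_{k+1})\le\tfrac\beta2\|g_k\|^2+K\|\Pi y_k\|^2.$$
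Hence $\Lambda_k:=f(\bar x_k)-f(x^*)+\frac\rho2\|\zeta_k-x^*\|^2$ satisfies
$$\Lambda_{k+1}+D_k(\bar x_{k+1})\le(1-\theta)\big(\Lambda_k-D_k(\bar x_k)\big)+K\|\Pi y_k\|^2.\tag{12}$$

*Step 2: The disagreement.*

Let $a_k=\|\Pi x_k\|$. Then $\|\Pi y_k\|\le2a_k+a_{k-1}$, so $\|\Pi y_k\|^2\le5(a_k^2+a_{k-1}^2)$. For $k\ge1$, put $G_k=D_k(\bar x_k)+D_{k-1}(\bar x_k)$. By (1),
$$\beta^2\|\nabla f(y_k)-\nabla f(y_{k-1})\|^2\le G_k/K.$$
It follows that $a_{k+1}\le e^{-4}(3a_k+3a_{k-1}+a_{k-2}+\sqrt{G_k/K})$. Since $37\cdot20e^{-8}<\frac12$, the Cauchy–Schwarz inequality gives
$$37Ka_{k+1}^2\le\tfrac K2(a_k^2+a_{k-1}^2+a_{k-2}^2)+\tfrac12G_k.\tag{13}$$

*Step 3: The rate.*

For $k\ge1$, define
$$\Psi_k=\Lambda_k+D_{k-1}(\bar x_k)+K(37a_k^2+13a_{k-1}^2+a_{k-2}^2).$$
Adding (12) and (13) and using $1-\theta\ge\frac12$ gives $\Psi_{k+1}\le(1-\theta)\Psi_k$.

Because $\nabla f(x^*)$ is orthogonal to the consensus subspace, we have $\Lambda_0\le K\Delta^2$ and $\Psi_k\ge\frac\rho2\|x_k-x^*\|^2$. Also $a_{-1}=a_0=\|\Pi y_0\|\le\Delta$ and $a_1\le e^{-4}\Delta$. Thus (12) at $k=0$ gives $\Psi_1\le17K\Delta^2$, and
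$$\|x_k-x^*\|^2\le34\kappa(1-\theta)^{k-1}\Delta^2.$$
This also holds for $k=0$. Take $k=\lfloor N/L\rfloor$. Then $(1-\theta)^{k-1}\le4e^{-\theta N/L}$, and the claim follows from $L\le5/(1-\sigma)$ and $\theta=1/\sqrt{2\kappa}$. ∎

## Appendix B

We prove Proposition 1.

For (i), take $Q$ and $a$ from the proof of Theorem 2. Carry out the construction (8)–(9) with $p=0$ and $d=2$ for each of the $N+1$ planar blocks of $\tau Q$. Each block uses its own group of $m_0=O(1/(\sigma-\tau))$ agents. Let $V(x)$ be the block diagonal matrix formed from these groups, and define $\mathcal W$ by (10) over all $(N+1)m_0$ agents.

Let $E$ assign the state $A_ic^{(k)}$ to agent $i$ of group $k$, where $c^{(k)}$ is the $k$th planar component of $c$. Then $\|Ec\|=\sqrt{m_0}\|c\|$. Moreover, $T(Ec)=E(\tau Qc)$ whenever each $c^{(k)}$ is zero or has norm at least $r$. Take the averaging problem with $x_0=Ea$, for which $\nabla f(Ec)=E(c-a)$ and $x^*=0$.

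For (ii), use the instance of Theorem 4 without block $0$ and with $z_0=0$.

In both cases, only the weights depend on $r$. Suppose that, for all sufficiently small $r$, the first $j$ queries to $T$ do not depend on $r$ and are answered according to the prescribed linear map. The next query then does not depend on $r$ either, and it lies in the range of $E$. Decrease $r$ below the norms of its nonzero components $c^{(k)}$ in case (i), or below $\|c\|$ if $c\ne0$ in case (ii). This query is then also answered according to the linear map.

After at most $N$ steps we obtain one $r>0$ that works for the whole run. The induction in Lemma 4 now holds without condition (a), and the error estimates in the proofs of Theorems 2 and 4 are unchanged. ∎
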